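# The troublesome kernel revisited: why instability follows from the triangle inequality alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Gottschling, Antun, Adcock and Hansen states that a reconstruction map which recovers two well-separated images from nearly equal measurements is unstable on a ball, and produces false positives and false negatives. Their proof bounds a difference quotient at the centre of the ball and then appeals to continuity. We replace both steps by one chain of triangle inequalities that passes through the perturbed measurement. The chain needs no continuity, works for arbitrary metrics, and gives an explicit radius, which is the best possible radius that does not depend on the images or the map. We also show that the continuity step can fail in a boundary case, and determine for which metrics it does.

**Keywords:** Inverse problems, deep learning, instability, kernel awareness, local Lipschitz constant

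**Mathematics Subject Classification (2020):** 65J22, 94A08, 68T07

## 1 Introduction

Trained neural networks are now widely used to reconstruct images from incomplete measurements. Experiments show that they can react strongly to small changes in the data, inventing some details and erasing others [1, 6]. Gottschling, Antun, Adcock and Hansen [3] traced this behaviour to a lack of *kernel awareness*: the network distinguishes two images that the sampling operator barely distinguishes. Their main theorem, [3, Thm. 3.1], is the subject of this note.

### 1.1 Instability at a point and instability on a ball

That theorem bounds the local Lipschitz constant from below on a whole ball of measurements, which is what makes it relevant to random noise. The proof in [3, §8.1] has two stages. It first estimates a difference quotient at the centre, and then invokes continuity of the reconstruction map to extend the estimate to nearby points.

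The second stage is not routine. The local Lipschitz constant is a supremum over a closed ball that moves with the base point. It need not be lower semicontinuous, even for a network with one neuron.

### 1.2 Contributions

We consider two questions.

*I. Can the estimate on the ball be obtained directly?*

The idea is to travel from one image to the other by way of the reconstruction at the perturbed measurement $\tilde y$. Both middle legs of this route are controlled by the Lipschitz constant at $\tilde y$ itself, so nothing has to be transferred from the centre.

- (i) **One chain of inequalities suffices.** It uses no limiting argument, and needs no separate treatment of vanishing denominators or of uniformity in the scale $\varepsilon$.
- (ii) **The radius is explicit.** If the tolerance is $\eta$ and the two measurements are at distance $\delta\le\eta$, the chain gives the radius $(\eta-\delta)/2$ for every reconstruction map, continuous or not.

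See Theorem 3.1, whose complete proof is §5.1.

*II. When do the balls have positive radius?*

The statement in [3] asks for closed non-empty balls, which formally allows radius zero. Its applications need positive radius, so we treat both readings.

- (iii) **The radii are positive apart from two exceptions.** In particular, they are positive for all norms. The exceptions are a metric that is not translation invariant when $\delta=\eta$, and a sampling operator that is discontinuous for the chosen metrics.
- (iv) **These conclusions are sharp.** The radius in (ii) cannot be increased. In each exceptional case the positive-radius reading is false in general.

See Propositions 4.1 and 4.2.

### 1.3 Related work

The theorem, and the idea of comparing two recovered images by the triangle inequality, are due to [3]. Our argument for false positives and negatives is also the one in [3], with its continuity step written out. Difference-quotient estimates of the same kind appear in Evangelista, Loli Piccolomini, Morotti & Nagy [2, Thm. 2.2] and in Keltsch et al. [8, Thm. 4]. Neither of these results gives a bound at every point of a ball.

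The journal version [4] of [3] extends the theorem to inconsistent performance, and Iagaru, Gottschling, Hansen & Garnier [7] characterize hallucinations for nonlinear forward models. The closest recent statement is that of Gottschling, Gawlikowski & Caprio [5, Prop. 2.5]. It treats set-valued maps between metric spaces and asserts a Lipschitz bound on some open ball, assuming a strict bound on the distance between the inputs. That assumption excludes the boundary case studied here. Our step-by-step comparison is with the proof in [3]; for [4] and [5] we have compared stated results only.

### 1.4 Summary and outlook

The original proof is already short. The simplification is to remove its one unproved step, the passage of a supremum from a point to a ball. The chain that replaces it is no longer than the original estimate at the centre. Since it does not use continuity, it also applies to reconstruction methods built on hard thresholding or nonconvex minimization.

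### 1.5 Outline

Notation is fixed in §2. The theorem is stated in §3 and its limits are described in §4. All proofs are collected in §5. They rely on no outside results, and the proof of the theorem does not use §4.

## 2 Overview of the setting

Let $A:\mathbb C^N\to\mathbb C^m$ be linear, and let $d_1$ and $d_2$ be metrics on $\mathbb C^N$ and $\mathbb C^m$. Balls and continuity refer to these metrics. When they induce the usual topologies, as norms do, $A$ is automatically continuous.

For $\Psi:\mathbb C^m\to\mathbb C^N$ and $\varepsilon>0$, the local $\varepsilon$-Lipschitz constant at $\tilde y$ is

$$
L^\varepsilon(\Psi,\tilde y)=\sup_{0<d_2(w,\tilde y)\le\varepsilon}\frac{d_1(\Psi(w),\Psi(\tilde y))}{d_2(w,\tilde y)},
$$

with $\sup\emptyset=0$. Thus, if $L=L^\varepsilon(\Psi,\tilde y)$ is finite,

$$
d_1(\Psi(w),\Psi(\tilde y))\le L\,d_2(w,\tilde y)\qquad\text{whenever } d_2(w,\tilde y)\le\varepsilon. \tag{2.1}
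$$

## 3 The main theorem: instability on an explicit ball

The following is [3, Thm. 3.1], with information about the radii added.

**Theorem 3.1 (Instability, false positives and false negatives).** *Let $\Psi:\mathbb C^m\to\mathbb C^N$ be continuous. Take $x,x'\in\mathbb C^N$ and $\eta>0$, write $y=Ax$ and $y'=Ax'$, and assume*

$$
d_1(\Psi(y),x)<\eta,\qquad d_1(\Psi(y'),x')<\eta,\qquad \delta:=d_2(y,y')\le\eta. \tag{3.1}
$$

*(i) **(Instability).** On a closed ball $\mathcal B$ about $y$ of radius at least $r=(\eta-\delta)/2$,*

$$
L^\varepsilon(\Psi,\tilde y)\ge\frac{d_1(x,x')-2\eta}{\varepsilon}\qquad\text{for all }\tilde y\in\mathcal B,\ \varepsilon\ge\eta. \tag{3.2}
$$

*The radius can be taken positive if $\delta<\eta$ or if $d_2$ is translation invariant.*

*Now let both metrics be translation invariant. For each of (ii) and (iii) there are $z\in\mathbb C^N$ and $e\in\mathbb C^m$ with $d_1(0,z)\ge d_1(x,x')$ and $d_2(0,e)\le\eta$, and closed balls $\mathcal B_x,\mathcal B_e,\mathcal B_z$ about $x,e,z$, such that the stated inequality holds for all $(\tilde x,\tilde e,\tilde z)\in\mathcal B_x\times\mathcal B_e\times\mathcal B_z$.*

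*(ii) **(False positives).***

$$
d_1(\Psi(A\tilde x+\tilde e),\tilde x+\tilde z)\le\eta. \tag{3.3}
$$

*(iii) **(False negatives).***

$$
d_1(\Psi(A(\tilde x+\tilde z)+\tilde e),\tilde x)\le\eta. \tag{3.4}
$$

*The radii in (ii) and (iii) can be taken positive if $A$ is continuous.*

**Remark 3.2 (What the proof gives).** On the ball of radius $r$, the proof of (i) uses neither continuity of $\Psi$ nor any linear structure. It also gives (3.2) with $\eta$ in place of $\varepsilon$ in the denominator. If the ball is allowed to depend on $\varepsilon$, the same chain gives (3.2) with radius $(\varepsilon-\delta)/2$. This is positive for every metric once $\varepsilon>\eta$.

**Remark 3.3 (Two images determine a radius).** In [3, Cor. 3.3] a radius is obtained by assuming that $\Psi$ is accurate on a whole ball of images. Here two images suffice. For a random perturbation $E$, the bound (3.2) holds at $y+E$ with probability at least $\mathbb P(d_2(y,y+E)\le r)$, a quantity that does not depend on $\Psi$.

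## 4 How large can the balls be? The limits of the theorem

For part (i), positivity of the radius is in question only when $\delta=\eta$. That case is decided by a property of the metric.

**Proposition 4.1 (The boundary case).** *Let $y=Ax$ and $y'=Ax'$ satisfy $d_2(y,y')=\eta>0$, and consider the condition*

$$
\inf\{d_2(v,y') : d_2(v,\tilde y)\le\eta\}\to0\qquad\text{as }\tilde y\to y. \tag{4.1}
$$

*(i) If (4.1) holds, then every continuous $\Psi$ satisfying (3.1) satisfies (3.2) on a ball of positive radius about $y$.*

*(ii) If (4.1) fails, $d_1$ is induced by a norm and $d_1(x,x')>2\eta$, then some Lipschitz $\Psi$ satisfies (3.1) but violates (3.2) on every ball of positive radius about $y$.*

The restrictions on the radii in Theorem 3.1 are already needed for the smallest underdetermined problem.

**Proposition 4.2 (Sharpness).** *Let $A:\mathbb C^2\to\mathbb C$ be given by $A(a,b)=a$, let $d_1$ be Euclidean and let $x=0$. In each case below there are $x'$ and a continuous $\Psi$ that satisfy (3.1) and have the stated property.*

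*(i) **(The radius is optimal).** For $d_2$ Euclidean, any $0<\delta\le\eta$ and any $t>(\eta-\delta)/2$, the bound (3.2) fails at a point at distance $t$ from $y$.*

*(ii) **(Continuity of $\Psi$ is not enough).** For $\delta=\eta=1$ and a suitable metric $d_2$ inducing the usual topology, (3.2) fails on every ball of positive radius about $y$.*

*(iii) **(Continuity of $A$ is needed).** For $\eta=1$ and a suitable translation-invariant $d_2$, neither (3.3) nor (3.4) holds with $\mathcal B_x$ of positive radius, for any $z$ and $e$.*

## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.1

*Part (i).* Let $d_2(y,\tilde y)\le r$ and $\varepsilon\ge\eta$. We may assume that $L=L^\varepsilon(\Psi,\tilde y)$ is finite. The points $u=y$ and $v=y'$ satisfy

$$
d_1(x,\Psi(u))<\eta,\qquad d_1(\Psi(v),x')<\eta,\qquad d_2(u,\tilde y)+d_2(\tilde y,v)\le\eta, \tag{5.1}
$$

since the last sum is at most $r+(r+\delta)=\eta$. In particular, $u$ and $v$ lie within $\varepsilon$ of $\tilde y$. The triangle inequality and (2.1) give

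$$
d_1(x,x')\le\eta+d_1(\Psi(u),\Psi(\tilde y))+d_1(\Psi(\tilde y),\Psi(v))+\eta\le2\eta+\eta L\le 2\eta+\varepsilon L. \tag{5.2}
$$

This is (3.2).

If $r=0$ and $d_2$ is translation invariant, take $u=\tilde y$ and $v=\tilde y+y'-y$ instead. Then $d_2(\tilde y,v)=\delta$ and $d_2(v,y')=d_2(\tilde y,y)$. By (3.1) and continuity of $\Psi$, (5.1) holds for all $\tilde y$ near $y$, and hence so does (5.2).

*Parts (ii) and (iii).* Put $z=x'-x$, with $e=Az$ in (ii) and $e=-Az$ in (iii). Translation invariance gives $d_1(0,z)=d_1(x,x')$ and $d_2(0,e)=\delta\le\eta$. At $(x,e,z)$, the left sides of (3.3) and (3.4) are $d_1(\Psi(y'),x')$ and $d_1(\Psi(y),x)$, both less than $\eta$. If $A$ is continuous, so are these left sides, because a translation-invariant metric satisfies $d(a+b,a'+b')\le d(a,a')+d(b,b')$. They then stay below $\eta$ on a product of closed balls of positive radius. ∎

### 5.2 Proof of Proposition 4.1

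*Part (i).* Choose $\rho>0$ such that $d_1(\Psi(v),x')<\eta$ whenever $d_2(v,y')<\rho$. For all $\tilde y$ near $y$ we have $d_1(x,\Psi(\tilde y))<\eta$, and (4.1) supplies $v$ with $d_2(v,\tilde y)\le\eta$ and $d_2(v,y')<\rho$. Hence (5.1) holds with $u=\tilde y$, and (5.2) applies.

*Part (ii).* Since (4.1) fails, there are $\rho\in(0,\eta]$ and $\tilde y_n\to y$ such that $d_2(v,y')\ge\rho$ whenever $d_2(v,\tilde y_n)\le\eta$. Define

$$
\Psi(w)=x+\max\{0,\,1-d_2(w,y')/\rho\}\,(x'-x).
$$

This map is Lipschitz, with $\Psi(y)=x$ and $\Psi(y')=x'$. It is constant on the closed ball of radius $\eta$ about each $\tilde y_n$. Thus $L^\eta(\Psi,\tilde y_n)=0$, while the right side of (3.2) is positive. ∎

### 5.3 Proof of Proposition 4.2

In all three examples $\Psi(y)=x=0$ and $\Psi(y')=x'$. We write $\|\cdot\|$ for the Euclidean norm, and $M>0$ is a parameter.

*Part (i).* Let $x'=(\delta,M)$ and

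$$
\Psi(w)=\frac{t-|w+t|\cos(\pi\operatorname{Re}(w)/\delta)}{2t+\delta}\,x'.
$$

Then $\Psi(0)=0$, $\Psi(\delta)=x'$ and $\|\Psi(w)-\Psi(-t)\|\le|w+t|\,\|x'\|/(2t+\delta)$. Since $2t+\delta>\eta$, for large $M$ we obtain

$$
L^\eta(\Psi,-t)\le\frac{\|x'\|}{2t+\delta}<\frac{\|x'\|-2\eta}{\eta}.
$$

*Part (ii).* Let $\varphi(u)=\max\{0,-\operatorname{Re}u\}$ and

$$
d_2(u,v)=\min\{|u-v|,1\}+|\varphi(u)-\varphi(v)|.
$$

This is the sum of a metric and a pseudometric, hence a metric. It lies between $\min\{|u-v|,1\}$ and $2|u-v|$, so it induces the usual topology. Take

$$
x'=(2,M),\qquad \Psi(w)=\max\{0,\operatorname{Re}(w)-1\}\,x'.
$$

Then $\delta=d_2(0,2)=1$. If $t>0$ and $\operatorname{Re}w\ge1$, then $d_2(-t,w)=1+t>1$. So $\Psi$ vanishes on the closed unit ball about $-t$, and

$$
L^1(\Psi,-t)=0<\|x'\|-2\qquad\text{for every }t>0.
$$

Letting $t\to0$ proves the claim. Since $L^1(\Psi,0)\ge\|x'\|$, this also shows that $L^1(\Psi,\cdot)$ is not lower semicontinuous.

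*Part (iii).* Let $d_2(u,v)=1$ for all $u\ne v$. This metric is translation invariant and makes every $\Psi$ continuous. Take $x'=(2,M)$ and a sequence of distinct points $q_n\in\mathbb C\setminus\{0,2\}$ that is dense in the usual topology. Set $\Psi(2)=x'$, $\Psi(q_n)=(n,0)$ and $\Psi=0$ elsewhere. Then (3.1) holds, and $\Psi$ is unbounded on every Euclidean disc.

If $\mathcal B_x$ has positive radius, then $A(\mathcal B_x)+e$ and $A(\mathcal B_x+z)+e$ are such discs. With $\tilde e=e$ and $\tilde z=z$, inequality (3.3) would bound $\Psi$ on the first, and (3.4) would bound it on the second. Neither is possible. ∎
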